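# Context tree selection and the number of champion trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** How many trees does the BIC context tree estimator select as its penalty constant varies? These *champion trees* are the candidates from which the smallest maximizer criterion of Galves, Galves, García, Garcia and Leonardi makes its choice. Since they are nested, a sample of length $n$ has at most $n$ of them. We show that this bound can be improved, but only slightly. Consider a stationary variable length Markov chain with a finite context tree, positive transition probabilities and entropy rate $h$, and let the maximal depth lie between $(\log n)/h$ and $n/2$. For every $\varepsilon>0$, with probability tending to one there are at least $n\exp\{-(\log n)^{1/2+\varepsilon}\}$ champion trees. The constant $1/h$ in the depth cannot be lowered. On the other hand, on a fixed alphabet, every sample has $O(n/(\log n)^a)$ champion trees at every depth, for some $a>0$. We also construct binary samples that have at least $n/(\log n)^5$ of them at a depth of order $\log n$. Throughout, the penalty is proportional to the number of contexts.

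## 1. Introduction

This article contains three results on the size of the set of champion trees. The first is a lower bound for random samples: a chain with finite memory and positive transitions produces $n^{1-o(1)}$ champion trees when the maximal depth lies between $(\log n)/h$ and $n/2$. The second is an upper bound, valid for every sample, which saves a power of $\log n$ over the obvious bound $n$. The third is an example showing that no more than a power of $\log n$ can be saved.

Context tree models go back to Rissanen (1983), and Bühlmann and Wyner (1999) studied them under the name of variable length Markov chains (VLMC). Csiszár and Talata (2006) proved that the Bayesian information criterion (BIC) estimates the tree consistently and can be computed by a pruning recursion. For finite trees, Garivier (2006) showed that no restriction on the depth is needed.

On a given sample, the selected tree depends on the constant multiplying the penalty. Galves et al. (2012) proposed to look at all constants at once. They call the resulting trees champion trees, and show that these are totally ordered and eventually include the generating tree. Their smallest maximizer criterion searches this list for the place where the likelihood stops growing quickly. A family of models that can be exponentially large is thus replaced by a list of at most $n$ trees. We ask how much shorter the list really is.

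There are reasons to expect it to be much shorter. If the log-likelihood is replaced by the number of prediction errors, the selected trees give vertices of a convex lattice polygon in $[0,n]^2$, so there are $O(n^{2/3})$ of them [Jarník (1926)]. For the likelihood, most branching nodes of a random sample carry few observations. Their count patterns are repeated many times, and equal patterns give equal pruning thresholds. Nodes with many observations have more varied thresholds, but they might all be removed at once, together with a common ancestor.

The lower bound comes from nodes of intermediate size. A fluctuation argument shows that, for suitable penalties, the selected tree often stops at such nodes. We then arrange for many of them to be pruned together, at a penalty determined by a small part of the sample. This penalty is a rational combination of logarithms of counts, and unique factorization makes coincidences between different parts unlikely. The upper bound has a different source. Concavity of the entropy prevents a long succession of small pruning steps along one branch.

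Section 2 gives the definitions and states the theorems. Section 3 draws their consequences for the computation of the criterion. Section 4 discusses related work and what remains open. All proofs are in the Appendix.

## 2. Counting the champion trees

Let $A=\{0,\dots,m-1\}$ with $m\ge2$. We write $\ell(w)$ for the length of a string $w$, $v\preceq w$ if $v$ is a suffix of $w$, and $v\prec w$ if it is a proper suffix. Strings are the nodes of a tree rooted at the empty string, in which the children of $w$ are the strings $aw$, $a\in A$.

Fix a sample $X_1^n$ and a maximal depth $d<n$. For $\ell(w)\le d$, let $N(w)$ be the vector with coordinates
$$N_a(w)=\sum_{t=d+1}^n\mathbf 1\{X_{t-\ell(w)}^{t}=wa\},\qquad a\in A.$$
The *mass* of $w$ is $|N(w)|=\sum_aN_a(w)$, and $w$ is *observed* if its mass is positive. Put
$$\Phi(N)=|N|\log|N|-\sum_aN_a\log N_a,\qquad \Phi(w)=\Phi(N(w)).$$
The function $\Phi$ is concave and homogeneous of degree one.

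A set $\tau$ of observed strings is an *admissible tree* if every observed string of length $d$ has exactly one suffix in $\tau$, and no element of $\tau$ can be replaced by a proper suffix while keeping this property. Its maximal log-likelihood is $\log L_\tau=-\sum_{w\in\tau}\Phi(w)$.

**Definition 1.** For $c\ge0$, let $\hat\tau(c)$ be the smallest admissible tree maximizing
$$\log L_\tau-c\,(m-1)\,|\tau|\log n .$$
The set of *champion trees* is $\mathcal C_n=\{\hat\tau(c):c\ge0\}$.

This is the definition of Galves et al. (2012) when no transition is excluded beforehand. Distinct champion trees have distinct sizes. Hence $|\mathcal C_n|$ is at most the number of observed strings of length $d$, and in particular at most $n$.

Call a stationary VLMC *positive* if its context tree is finite and all its transition probabilities are positive. Independent tosses of a fair coin are an example.

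**Theorem 2.** *Let $X_1^n$ be a sample of a positive VLMC with entropy rate $h$. Fix $\varepsilon\in(0,1/2)$, and suppose that $H=H_n$ and $d=d_n$ satisfy*
$$(\log n)^{1/2+\varepsilon}\le H=o(\log n),\qquad \frac{\log n-H/2}{h}\le d\le\frac n2 .$$
*Then $\mathbb P(|\mathcal C_n|\ge ne^{-3H})\to1$. This remains true if only the trees $\hat\tau(c)$ with $c\le\Lambda/\log n$ are counted, where $\Lambda$ is a constant depending on the chain.*

The lower restriction on the depth is sharp to first order.

**Corollary 3.** *For a positive VLMC and $d\le n/2$, the ratio $\log|\mathcal C_n|/\log n$ tends to $1$ in probability if and only if $\liminf d/\log n\ge1/h$.*

Nevertheless, the number of champion trees never grows linearly.

**Theorem 4.** *There are constants $a>0$ and $C$, depending only on $m$, such that for every $n\ge2$, every $d<n$ and every sample in $A^n$,*
$$|\mathcal C_n|\le \frac{Cn}{(\log n)^{a}} .$$
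*One may take $a=\frac12(m+2)^{-(m+2)}$.*

Apart from the value of $a$, this cannot be improved.

**Theorem 5.** *For every sufficiently large $n$, there are a sample in $\{0,1\}^n$ and a depth $d=O(\log n)$ for which $|\mathcal C_n|\ge n/(\log n)^5$.*

On every fixed alphabet, the maximum of $|\mathcal C_n|$ over samples and depths is therefore $n/(\log n)^{\Theta(1)}$.

## 3. Computing the champion trees

The implementation in Galves et al. (2012) finds the champion trees by bisection on $c$, running the BIC algorithm at each step. It then computes a bootstrap statistic for each consecutive pair. Under the assumptions of Theorem 2, the following hold with probability tending to one.

1. Each run returns one tree, so obtaining the whole list in this way takes at least $n^{1-o(1)}$ runs, however the constants are chosen.
2. The list contains $n^{1-o(1)}$ consecutive pairs to compare.
3. Some champion trees are selected only on intervals of $c$ of length at most $n^{-1+o(1)}$.
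4. The champion trees have at least $|\mathcal C_n|^2/2=n^{2-o(1)}$ contexts in total, counted with multiplicity.

These statements concern the complete list. They do not apply to a procedure that stops after the first few trees. Also, the list can be stored implicitly, with one number for each branching node, as formula (2) below shows.

## 4. Final discussion

The closest earlier result is the nesting theorem of Galves et al. (2012). Its counterpart for classification trees is due to Breiman et al. (1984). Both give the linear bound, and we know of no earlier sublinear upper bound for the likelihood, nor of a lower bound for random samples. The proof of Theorem 4 uses only a tree of count vectors. It therefore also applies to the pruning by deviance of any classification tree with $n$ observations and $m$ classes.

Other work on such families of models addresses different questions. Bühlmann (2000) tunes the cutoff of the algorithm Context by estimating a risk. Garivier and Lerasle (2011) study the jump in complexity that occurs at a minimal penalty. Hocking and Vargovich (2020) compute the path of selected models from a given list of losses. The length of a regularization path has been studied for the lasso, whose worst case was determined by Mairal and Yu (2012).

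Several tools in the proofs are borrowed. Recursion (1) below has the form of the recursion for parking on a tree. For independent, identically distributed arrivals on the binary tree, Aldous et al. (2022) show that finite flux excludes an infinite occupied cluster. Lemma 7 is a quantitative statement of the same kind, proved by a fluctuation argument in the spirit of Aizenman and Wehr (1990). The comparison of a suffix tree with a tree built from independent strings goes back to Jacquet and Szpankowski (1994). We also use Rankin's method for counting integers with restricted prime factors, and the argument of the cube lemma of Szemerédi (1969).

We have not found the exact power of $\log n$ in the worst case. For random samples, we do not know where the truth lies between Theorems 2 and 4. Finally, Theorem 2 does not cover chains with forbidden transitions, such as those produced by the linguistic encoding of Galves et al. (2012).

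## Appendix: Mathematical proofs

Throughout, $n$ is large. The letters $C,C',c_0$ denote positive constants that may change from line to line. They depend only on $m$ and, in the probabilistic statements, on the chain and on $\varepsilon$.

### The pruning recursion

Put $\lambda=c(m-1)\log n$. Set $V_w(\lambda)=0$ if $w$ is unobserved or $\ell(w)=d$. Otherwise, let $k_w$ be the number of observed children of $w$, let $\xi_w=\Phi(w)-\sum_a\Phi(aw)\ge0$, and set
$$V_w(\lambda)=\Big[\xi_w-\lambda(k_w-1)+\sum_aV_{aw}(\lambda)\Big]^+ .\tag{1}$$
This is the recursion of Csiszár and Talata (2006) in additive form. By induction, $V_w(\lambda)$ is the maximum of
$$\Phi(w)-\sum_{i=1}^k\Phi(u_i)-\lambda(k-1)$$
over all prunings of the observed subtree at $w$, where $u_1,\dots,u_k$ are the leaves of the pruning. So $V_w$ is continuous, nonincreasing and eventually zero. Define
$$\theta(w)=\min\{\lambda\ge0:V_w(\lambda)=0\},\qquad \pi(w)=\min_{v\preceq w}\theta(v).$$

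We say that $w$ is *open* at $\lambda$ if $\lambda<\theta(w)$, and *closed* otherwise. If $\theta(w)>0$, then by continuity the expression inside the bracket of (1) vanishes at $\theta(w)$.

A node is internal in the smallest maximizer exactly when it and all its ancestors are open, that is, when $\pi(w)>\lambda$. Therefore
$$|\mathcal C_n|=1+\#\{\text{distinct positive values of }\pi\}.\tag{2}$$
We will also use two immediate consequences of (1):
$$V_w(\lambda)\ge\xi_w-m\lambda,\qquad V_w(\lambda)\ge\sum_aV_{aw}(\lambda)-m\lambda .\tag{3}$$
In particular, if $V_u(\lambda)>m\lambda j$, the $j$ nearest ancestors of $u$ are open at $\lambda$.

### A model with independent counts

We now assume the hypotheses of Theorem 2. Let $r\ge1$ bound the height of the generating tree, and let $p(w)$ be the stationary probability of $w$. For $\ell(w)\ge r$, the ratio $p(wa)/p(w)$ depends on $w$ only through its last $r$ symbols, and $p(aw)/p(w)$ only through its first $r$ symbols. All these ratios lie in $[\eta,1-\eta]$ for some $\eta>0$.

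We use two standard properties of finite irreducible aperiodic Markov chains.

* The variable $-\log p(X_1^k)$ has mean $hk+O(1)$ and variance $O(k)$. Deviations of order $k$ have probability exponentially small in $k$.
* There is $\rho<1$ with the following property. Given all symbols at distance more than $j$ from an interval, the probability that a string $w$ fills that interval is $p(w)(1+O(\rho^j))$, uniformly in $w$.

Let $D=\min\{d,\lceil\log^2n\rceil\}$. In the *Poisson model*, the counts $N_a(x)$, for $x\in A^D$ and $a\in A$, are independent Poisson variables with means $(n-d)p(xa)$. Counts of shorter strings are obtained by summation, and (1) is run with $D$ in place of $d$. The mean mass of $w$ is $\mu(w)=(n-d)p(w)$. Probabilities in Lemmas 6–9 refer to this model.

Two strings of length at least $r$ are in the same *class* if they have the same length, the same probability, the same first $r$ symbols and the same last $r$ symbols. For such $w$ and $w'$, the map $sw\mapsto sw'$ preserves classes and the joint law of the counts. The number of classes of length $k$ is at most polynomial in $k$, because $p(w)$ is determined by the first $r$ symbols of $w$ and its counts of blocks of length $r+1$.

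Put
$$J=\lceil(\log\log n)^2\rceil,\qquad K=\lceil6\log n/H\rceil,\qquad B=\log^2n,$$
$$\ell_0=\lfloor(\log n-H)/h\rfloor,\quad \ell_1=\ell_0+J,\quad \ell_2=\ell_1+\lceil\sqrt{\log n}\rceil,\quad \ell_3=\ell_2+J,\quad \ell_4=\ell_3+J.$$
Then $KJ=o(\sqrt{\log n})$, $\sqrt{\log n}=o(H)$, $KH=O(\log n)$ and $\ell_4<D$.

Consider the suffixes of lengths $\ell_0,\dots,\ell_4$ of a stationary past. With probability at least $1/2$, the first has mean mass $e^{H+O(\sqrt{\log n})}$. By the pigeonhole principle, we can fix classes $T_0,\dots,T_4$, with $T_0$ having such a mean mass, to which the five suffixes belong with probability at least $(\log n)^{-C}$. Hence
$$|T_0|=ne^{-(1+o(1))H}.\tag{4}$$

Let $M_j$ be the number of descendants in $T_{j+1}$ of a member of $T_j$. It is the same for all members, and $M_j(1-\eta)^{\ell_{j+1}-\ell_j}\ge(\log n)^{-C}$. Thus
$$M_j\ge e^{\eta(\ell_{j+1}-\ell_j)/2}.\tag{5}$$
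Call a node *large* if it has a suffix in $T_0$ and length at most $\ell_4$. Uniformly over large nodes, $\mu(w)=e^{(1+o(1))H}$.

**Lemma 6.** *There are constants $\Lambda\ge1$ and $C$ such that every large node $w$ satisfies:*

1. *$\mathbb P(V_w(\Lambda)\ge B)\le1/n$;*
2. *for $x\ge1$, $\ \mathbb P(\xi_w\ge x\mid N(w))\ge e^{-Cx}$ whenever $\min\{N_0(w),N_1(w)\}\ge Cx$.*

*Proof.* For the first part, condition on the masses of all nodes. The symbols following the occurrences of $w$ are then independent, with law $q_a=p(wa)/p(w)$. For an observed $u\succeq w$, put
$$G(u)=\sum_aN_a(u)\log\frac{N_a(u)}{q_a|N(u)|}\le\frac1\eta\sum_a\frac{(N_a(u)-q_a|N(u)|)^2}{|N(u)|}.$$
Hoeffding's inequality gives $\mathbb P(G(u)>y)\le2me^{-2\eta y/m}$, so $\mathbb Ee^{\eta G(u)/m}\le C$.

For a pruning with leaves $u_1,\dots,u_k$, we have $\Phi(w)-\sum_i\Phi(u_i)\le\sum_iG(u_i)$, and the terms on the right are independent. After contracting nodes with one observed child, there are at most $(C')^k$ prunings with $k$ leaves. Therefore
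$$\mathbb Ee^{\eta V_w(\Lambda)/m}\le\sum_{k\ge1}(CC')^ke^{-\eta\Lambda(k-1)/m}.$$
This is bounded for a large constant $\Lambda$, and Markov's inequality proves the first part.

For the second part, condition on $N(w)$. The variables $N_a(0w)$ are independent binomials, with $N_a(w)$ trials and a common success probability $\beta\in[\eta,1-\eta]$. For $a=0,1$ put $f_a=N_a(0w)/N_a(w)$, and let $f=|N(0w)|/|N(w)|$. Suppose, without loss of generality, that $\nu=N_0(w)\le N_1(w)$.

The ratio $\xi_w/|N(w)|$ is the empirical mutual information between the symbols preceding and following $w$. Pinsker's inequality thus gives
$$\xi_w\ge2\sum_{a=0,1}N_a(w)(f_a-f)^2\ge\nu(f_0-f_1)^2 .$$
If $\nu\ge Cx$, Stirling's formula gives $\mathbb P(f_0\ge\beta+\sqrt{x/\nu})\ge e^{-C'x}$ and $\mathbb P(f_1\le\beta)\ge1/3$. These two events are independent, and together imply $\xi_w\ge x$. ∎

Say that $u\succeq w$ is *reached* from $w$ at $\lambda$ if every $t$ with $w\preceq t\prec u$ is open at $\lambda$. The next lemma says that $V_w$ can seldom be small while many descendants are reached.

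**Lemma 7.** *Let $j\in\{1,3\}$, $w\in T_j$ and $L=\ell_{j+1}-\ell_j$. For every nonrandom $\lambda\in[0,\Lambda]$, some descendant $u\in T_{j+1}$ of $w$ satisfies*
$$\mathbb P\big(u\text{ is reached from }w\text{ at }\lambda,\ V_w(\lambda)\le B\big)\le e^{-\eta L/16}.$$

*Proof.* We omit $\lambda$ from the notation. Let $S_L$ be the set of the $M=M_j$ descendants of $w$ in $T_{j+1}$, and let $S_i$ be the set of their ancestors lying $i$ generations below $w$. Put
$$\kappa=\eta/8,\qquad b=2(1+m\Lambda/\kappa),\qquad E=\{V_w\le B\}.$$
Let $R_i$ count the reached nodes of $S_i$, and let $R_i'$ count those which also have $V_u\le b$. We first show that
$$\mathbb E[R_i'\mathbf 1_E]\le CB\sqrt M,\qquad 0\le i\le L.\tag{6}$$

Condition on the count vectors of all nodes $i$ generations below $w$. Their values $V_u$ are then independent, and $F=\min\{V_w,B+1\}$ is a nondecreasing function of these values. Let $\chi_u=\mathbf 1\{V_u\ge b+1\}$. By Lemma 6 and (3), all $\chi_u$ with $u\in S_i$ have conditional mean at least $c_0$, unless one of at most $2M$ Poisson counts is below a constant. These counts have means at least $e^{H/2}$, and $M\le n$. The exception thus has probability at most $1/M$ and contributes at most $1$ to (6).

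Replace a single $V_u$ by a conditionally independent copy, and denote the new quantities by a tilde. Conditionally,
$$\operatorname{Cov}(F,\chi_u)=\mathbb E\big[(\tilde F-F)\mathbf 1\{\chi_u=0,\ \tilde\chi_u=1\}\big],$$
and the integrand is nonnegative. When $u$ is reached, an increase of $V_u$ passes unchanged through (1) to $V_w$. So $\tilde F-F\ge1$ if $u$ is reached, $V_u\le b$, $E$ occurs and $\tilde\chi_u=1$. Summing over $u\in S_i$ and applying the Cauchy–Schwarz inequality, we get, still conditionally,
$$c_0\,\mathbb E[R_i'\mathbf 1_E]\le\operatorname{Cov}\Big(F,\sum_{u\in S_i}\chi_u\Big)\le(B+1)\sqrt M .$$
This proves (6).

Now let $i$ maximize $R_ie^{-\kappa i}$. Then $R_L\le e^{\kappa L}R_i$ and $\sum_{i'<i}R_{i'}\le R_i/\kappa$. Summing the second inequality of (3) over the reached nodes of $S_0,\dots,S_{i-1}$ gives
$$\sum_{u\in S_i\text{ reached}}V_u\le V_w+m\Lambda R_i/\kappa .$$
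On $E$, either $R_i\le B$, or the right side is at most $bR_i/2$. In the second case $R_i\le2R_i'$. Hence
$$R_L\mathbf 1_E\le e^{\kappa L}\Big(B+2\sum_{i=0}^LR_i'\mathbf 1_E\Big).$$
By (5) and (6),
$$M^{-1}\,\mathbb E[R_L\mathbf 1_E]\le C(L+1)Be^{-\eta L/8}.$$
This is at most $e^{-\eta L/16}$, because $L\ge J$. The left side is the average over $u\in S_L$ of the probability in the statement. ∎

Next, let $u_1,\dots,u_K$ be distinct large nodes of one class, with mean mass $\mu$. Form the list of the $K(m+1)$ integers $N_a(u_i)$ and $|N(u_i)|$. Call the counts *generic* if all entries lie in $[1,2\mu]$ and, for each $i$, the entry $N_0(u_i)$ has a prime factor dividing no other entry.

**Lemma 8.** *The counts are generic with probability at least $1-e^{-\varepsilon H/4}$. For every real $y$,*
$$\mathbb P\Big(\text{the counts are generic},\ \sum_{i=1}^K\Phi(u_i)=y\Big)\le n^{-2}.$$

*Proof.* The variables $N_a(u_i)$ are independent, and each takes any given value with probability at most $C\mu^{-1/2}$. The probability that some entry lies outside $[1,2\mu]$ is at most $CKe^{-c_0\mu}$.

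Fix $i$ and condition on all coordinates except $N_0(u_i)$, assuming that they lie in $[1,2\mu]$. Let $Q$ be the set of primes dividing one of these coordinates, one of the masses $|N(u_j)|$ with $j\ne i$, or $|N(u_i)|-N_0(u_i)$. Then $|Q|=O(K\log\mu)=O(\log n)$. A prime factor of $N_0(u_i)$ outside $Q$ divides no other entry.

With $\sigma=(1-\varepsilon)/2$, the number of integers in $[1,2\mu]$ whose prime factors all belong to $Q$ is at most
$$(2\mu)^\sigma\prod_{q\in Q}(1-q^{-\sigma})^{-1}\le(2\mu)^\sigma e^{C|Q|^{1-\sigma}}=\mu^\sigma e^{o(H)} .$$
So $N_0(u_i)$ is such an integer with probability at most $e^{-(\varepsilon/2+o(1))H}$. A union bound over $i$ proves the first assertion.

If generic counts give the value $y$, then
$$e^y=\prod_i\frac{|N(u_i)|^{|N(u_i)|}}{\prod_aN_a(u_i)^{N_a(u_i)}}$$
is a rational number involving $O(\log n)$ primes. A prime dividing only the entry $N_0(u_i)$ occurs in $e^y$ with exponent $-jN_0(u_i)$, where $1\le j\le\log_2(2\mu)$. Each $N_0(u_i)$ therefore belongs to a set of $O(\log^2n)$ numbers determined by $y$. The probability of this is at most
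$$(C\mu^{-1/2}\log^2n)^K\le e^{-KH/3}\le n^{-2}.\qquad∎$$

We now combine these estimates to obtain a value of $\pi$ that is determined locally and has no heavy atoms.

**Lemma 9.** *For each $v\in T_0$ there are an event $G_v$ and a variable $\Theta_v$, both functions of the counts in the subtree at $v$, with the following properties.*

1. *For any array of counts satisfying $G_v$, the number $\Theta_v$ is a value of $\pi$ and lies in $(0,\Lambda]$.*
2. *The probability $\gamma=\mathbb P(G_v)$ does not depend on $v$, and $\gamma=e^{-o(H)}$.*
3. *For every $x$, $\ \mathbb P(G_v,\ \Theta_v=x)\le1/n$.*

*Proof.* Every choice of descendants below is made in the same relative position for all members of a class.

*Step 1: choosing penalties.* Let $w\in T_j$, with $j\in\{1,3\}$. The value $V_w(0)$ is at least the sum of $\xi_u$ over the $M_j$ descendants of $w$ in $T_{j+1}$. These terms are independent, and each is at least $1$ with probability at least $c_0$. By (5) and Hoeffding's inequality, $\mathbb P(V_w(0)>B)\to1$.

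For $\alpha\in[1/n,1/2]$, put
$$\lambda(j,\alpha)=\inf\{\lambda\ge0:\mathbb P(V_w(\lambda)>B)\le\alpha\}.$$
Lemma 6 and the continuity and monotonicity of $V_w$ show that $\lambda=\lambda(j,\alpha)$ lies in $(0,\Lambda]$ and satisfies
$$\mathbb P(V_w(\lambda)>B)\le\alpha\le\mathbb P(V_w(\lambda)\ge B).\tag{7}$$

*Step 2: producing $K$ closed nodes.* Let $\lambda_0=\lambda(3,1/2)$ and $y\in T_3$. By (7) and Lemma 7, some node $J$ generations below $y$ fails to be reached at $\lambda_0$ with probability at least $1/4$. Hence there is a string $s$, with $\ell(s)<J$, such that $sy$ is closed at $\lambda_0$ with probability at least $1/(4J)$. The same $s$ works for every $y\in T_3$.

For $z\in T_2$, use (5) to choose distinct descendants $y_0,\dots,y_K\in T_3$. For $1\le i\le K$, put $u_i=sy_i$ and let $u_i'$ be a sibling of $u_i$. The subtrees at $y_0$, at the $u_i$ and at the $u_i'$ are disjoint. This holds even if $s$ is empty, since members of a class have the same first symbol and so cannot be siblings.

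Let $E_z$ be the event that

* (a) $V_{y_0}(\lambda_0)\ge B$;
* (b) $u_1,\dots,u_K$ are closed at $\lambda_0$, and their counts are generic;
* (c) $V_{u_i'}(\Lambda)>2m\Lambda J$ for $1\le i\le K$.

By independence, (3), (7) and Lemmas 6 and 8,
$$\mathbb P(E_z)\ge\tfrac12\big((4J)^{-K}-e^{-\varepsilon H/4}\big)e^{-CKJ}\ge4\alpha,\qquad \alpha:=e^{-C'KJ},$$
for a large constant $C'$. By (c) and (3), all nodes $t$ with $z\preceq t\prec u_i$ are open at every $\lambda\le\Lambda$.

*Step 3: the event $G_v$.* Let $\lambda_1=\lambda(1,\alpha)$. Choose distinct descendants $w,w'\in T_1$ of $v$. Let $z\in T_2$ be the descendant of $w$ given by Lemma 7 at $\lambda_1$. Since $KJ=o(\sqrt{\log n})$,
$$\mathbb P(z\text{ is reached from }w\text{ at }\lambda_1)\le\alpha+e^{-\eta\sqrt{\log n}/16}\le2\alpha .$$
Define
$$G_v=E_z\cap\{z\text{ is not reached from }w\text{ at }\lambda_1\}\cap\{V_{w'}(\lambda_1)\ge B\},$$
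$$\Theta_v=\min\{\theta(t):v\preceq t\prec z\}.$$
The last event in the intersection is independent of the other two. So $\mathbb P(G_v)\ge2\alpha^2$, which proves property 2.

Suppose that $G_v$ holds, and note that $B>m\Lambda\ell_4$. By (3), all ancestors of $y_0$ are open at $\lambda_0$, so $\Theta_v>\lambda_0$. Since $z$ is not reached from $w$, we have $\Theta_v\le\lambda_1$. All ancestors of $w'$, including those of $v$, are open at $\lambda_1$. Consequently $\Theta_v$ is the value of $\pi$ at the parent of $z$. This proves property 1.

*Step 4: atoms.* Suppose that $G_v$ holds and $\Theta_v=x$, so that $\lambda_0<x\le\Lambda$. Let $t$ be the longest string with $v\preceq t\prec z$ and $\theta(t)=x$. At the penalty $x$, the expression inside the bracket of (1) vanishes at $t$, all nodes strictly between $t$ and some $u_i$ are open, and the $u_i$ are closed.

Consider the paths from $t$ to the parents of the $u_i$. Let $O_t$ consist of the children of nodes on these paths that are neither on the paths nor among the $u_i$. If $k$ members of $O_t$ are observed, summing (1) along the paths gives
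$$\sum_{i=1}^K\Phi(u_i)=\Phi\Big(S+\sum_{o\in O_t}N(o)\Big)+\sum_{o\in O_t}\big(V_o(x)-\Phi(o)\big)-x(K+k-1),$$
where $S=\sum_iN(u_i)$.

Fix $t$, and replace $S$ by a fixed vector. The right side then depends only on the subtrees at $O_t$, so it is independent of the $N(u_i)$. By Lemma 8, the equation holds with generic counts with probability at most $n^{-2}$. There are at most $\ell_2$ choices of $t$ and $(2K\mu+1)^m=n^{o(1)}$ choices of $S$. Property 3 follows. ∎

### Proof of Theorem 2

Suppose first that $D<d$. The probability that two sample positions have the same past of length $D$ is at most $n^2(1-\eta)^D\to0$. Outside this event, $V_w$ vanishes at depth $D$ and beyond. In all cases, then, it suffices to count the values of $\pi$ for the recursion stopped at depth $D$.

We use the following form of Theorem 2 of Arratia, Goldstein and Gordon (1989). Let $(I_i)$ be a finite family of indicators with means $p_i$, and give each index $i$ a neighborhood $\Gamma_i\ni i$. The total variation distance from $(I_i)$ to a family of independent Poisson variables with the same means is at most $4(b_1+b_2+b_3)$, where
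$$b_1=\sum_i\sum_{j\in\Gamma_i}p_ip_j,\qquad b_2=\sum_i\sum_{j\in\Gamma_i\setminus\{i\}}\mathbb EI_iI_j,\qquad b_3=\sum_i\mathbb E\big|\mathbb E(I_i-p_i\mid I_j,\ j\notin\Gamma_i)\big|.$$

For distinct $v,v'\in T_0$, let $\delta(v,v')$ be the total variation distance between the joint law of the sample counts in their two subtrees and the corresponding law in the Poisson model. Apply the bound to the indicators $\mathbf 1\{X_{t-D}^t=xa\}$, where $d<t\le n$, $a\in A$, and $x\in A^D$ ends in $v$ or $v'$. Two indicators are neighbors if their times differ by at most $g=3\lceil\log^2n\rceil$.

Let $p_0$ be the common probability of the strings in $T_0$, so that $|T_0|p_0\le1$. Then $b_1\le Cngp_0^2$. The mixing property gives $b_3\le Cn\rho^{\log^2n}\le n^{-2}$. Writing $q_j(v,v')$ for the probability that $v$ ends at time $0$ and $v'$ at time $j$, we have
$$b_2\le2n\sum_{j=1}^g\big(q_j(v,v')+q_j(v',v)+q_j(v,v)+q_j(v',v')\big).$$

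Clearly $\sum_{v,v'}q_j(v,v')\le1$. We also have $\sum_vq_j(v,v)\le Cp_0$. Indeed, condition on the symbols up to time $j-\ell_0$. Requiring each of the next $\ell_0$ symbols to repeat the symbol $j$ places earlier determines a single string. If that string belongs to $T_0$, its conditional probability is at most $Cp_0$. Summing over pairs, we obtain
$$\Delta:=\sum_{v\ne v'}\delta(v,v')\le Cn\log^2n .$$

Let $Z$ be the number of $v\in T_0$ for which the sample satisfies $G_v$. Then
$$\big|\mathbb EZ-\gamma|T_0|\big|\le\frac{\Delta}{|T_0|-1},\qquad \mathbb EZ(Z-1)\le\gamma^2|T_0|^2+\Delta .$$
By (4) and Lemma 9, $\gamma|T_0|=ne^{-(1+o(1))H}$. Chebyshev's inequality gives $Z\ge\gamma|T_0|/2$ with probability tending to one.

Let $W$ count the ordered pairs $(v,v')$, including those with $v=v'$, for which $G_v$ and $G_{v'}$ hold and $\Theta_v=\Theta_{v'}$. The subtrees at distinct members of $T_0$ are independent in the Poisson model, so Lemma 9 gives
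$$\mathbb EW\le|T_0|+|T_0|^2/n+\Delta\le Cn\log^2n .$$
Thus $W\le n\log^3n$ with probability tending to one. On these two events, the Cauchy–Schwarz inequality shows that the number of distinct $\Theta_v$ for which $G_v$ holds is at least
$$Z^2/W\ge ne^{-(2+o(1))H}\ge ne^{-3H}.$$
These are values of $\pi$ in $(0,\Lambda]$. Used as penalties, they select distinct trees, and they correspond to constants $c\le\Lambda/\log n$. ∎

### Proof of Corollary 3

If $\liminf d/\log n\ge1/h$, apply Theorem 2 with $\varepsilon=1/4$ and
$$H=\max\{(\log n)^{3/4},\,2(\log n-hd)\}.$$

Otherwise, there is $\delta\in(0,1/2)$ such that $d\le k:=\lfloor(1-2\delta)(\log n)/h\rfloor$ along a subsequence. At most $n^{1-\delta}$ strings of length $k$ have probability at least $n^{-(1-\delta)}$. By the exponential deviation bound, the expected number of occurrences of all other strings of length $k$ is at most $n^{1-\delta'}$, for some $\delta'>0$.

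The number of observed strings of length $d$ exceeds the number of distinct substrings of length $k$ by at most $k$. Hence, for some $\delta''>0$, we have $|\mathcal C_n|\le n^{1-\delta''}$ with probability tending to one along the subsequence. ∎

### Proof of Theorem 4

Join each node with $\pi>0$ to its parent if they have the same value of $\pi$, and call the connected components *pieces*. A piece $P$ has a top node $t$ and a value $\lambda_P=\pi(t)=\theta(t)$. Its *leaves* $u_0,\dots,u_k$ are the observed children of nodes of $P$ that lie outside $P$. We number them so that $u_0$ has the largest mass, and call the others *side leaves*.

Nodes of $P$ have $\theta\ge\lambda_P$, and its leaves have $\theta<\lambda_P$. Summing (1) over $P$ at the penalty $\lambda_P$ gives
$$\Phi(t)-\sum_{i=0}^k\Phi(u_i)=k\lambda_P .\tag{8}$$
Here $k\ge1$, since otherwise $V_t=V_{u_0}$. The *side mass* $|N(t)|-|N(u_0)|$ is at least $k$.

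By (2), we must count the distinct values of pieces. Put
$$S=\lfloor\sqrt{\log n}\rfloor,\qquad R=n^{1/(2m)}.$$

*Step 1: two easy kinds of pieces.* Call a piece *wide* if its side mass is at least $S$. The nodes of mass at least $S$ form a tree with at most $n/S$ leaves. A wide piece with two leaves of mass at least $S$ contains a branching point of this tree, so there are at most $n/S$ such pieces.

In the other wide pieces, every side leaf has mass less than $S$, so no wide piece lies in its subtree. The side leaves of these pieces therefore carry disjoint sets of observations, and there are at most $n/S$ such pieces. In total, at most $2n/S$ pieces are wide.

Now consider pieces that are not wide and whose top has mass at most $R$. By (8), the value is determined by $N(t)$ and the list $N(u_1),\dots,N(u_k)$. This leaves at most $(R+1)^m(2m)^S=n^{1/2+o(1)}$ possible values.

*Step 2: windows.* Call the remaining pieces *slender*. No slender piece lies in the subtree at a side leaf of another, so their side masses sum to at most $n$.

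Link a slender piece to the piece whose top is its leaf $u_0$, if there is one and it is slender. This divides the slender pieces into runs. A run ends either just above a wide piece or at a piece with no slender piece below it. The tops of final pieces of the second kind carry disjoint sets of more than $R$ observations. So there are at most $2n/S+n/R$ runs.

Divide each run into *windows* according to the value of $\lfloor|N(t)|/S\rfloor$ at the top $t$ of each piece. There are $O(n/S)$ windows. A window consists of $j\le S$ consecutive pieces, with tops $t_1\prec\dots\prec t_j$ and values $\lambda_1>\dots>\lambda_j$. It satisfies $|N(t_1)|-|N(t_j)|<S$.

Call a window *regular* if

* $\lambda_1-\lambda_j\le R^{-1/2}$;
* each coordinate of $N(t_i)$ is either constant in $i$ or at least $R^{1/2}$ for all $i$.

The nodes of mass greater than $R$ are covered by at most $n/R$ paths from the root, and the tops of each window lie on one of them. Along a path, $\pi$ and all counts are nonincreasing. By (8), slender pieces have values at most $S(1+\log n)$. So, on one path, at most $S(1+\log n)R^{1/2}$ windows violate the first condition, and at most $m(R^{1/2}+1)$ violate the second. Irregular windows thus contain $O(nR^{-1/2}\log^2n)$ pieces in all.

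It remains to show that a regular window has $O(S^{1-2a})$ pieces. The total number of values is then $O(nS^{-2a})$, as required.

*Step 3: approximate relations are exact.* Fix a regular window. Let $K_i$ be the total number of side leaves of its first $i-1$ pieces, and let $Q_i$ be the sum of $\Phi$ over these leaves. Put
$$z_i=(N(t_i),K_i)\in\mathbb Z^{m+1}.$$
Let $g$ be the piecewise linear function with $g(0)=0$ and slope $\lambda_i$ on $[K_i,K_{i+1}]$. The function $\Psi(N,x)=\Phi(N)+g(x)$ is concave, and (8) gives
$$\Psi(z_i)=\Phi(t_1)-Q_i .$$
We claim that
$$z_{i_1}+z_{i_4}=z_{i_2}+z_{i_3}\quad\Longrightarrow\quad\Psi(z_{i_1})+\Psi(z_{i_4})=\Psi(z_{i_2})+\Psi(z_{i_3}).\tag{9}$$

By regularity, the slopes of $g$ vary by at most $R^{-1/2}$, and the second derivatives of $\Phi$ in the nonconstant coordinates are $O(R^{-1/2})$. On the convex hull of the $z_i$, the function $\Psi$ is therefore within $O(S^2R^{-1/2})$ of an affine function. So the two sides of the conclusion in (9) differ by $O(S^2R^{-1/2})$.

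On the other hand, each $e^{Q_i}$ is a ratio of positive integers not exceeding $S^S$. The difference of the two sides is thus the logarithm of a ratio of positive integers not exceeding $S^{4S}$. If it were nonzero, its absolute value would be at least $S^{-4S}=n^{-o(1)}$. This proves (9).

*Step 4: the points contain no cube.* Suppose that the set of the $z_i$ contains all the points
$$z+\sum_{s=1}^{m+2}e_sy_s,\qquad e\in\{0,1\}^{m+2},\tag{10}$$
where each $y_s$ has nonzero last coordinate. By (9), the value of $\Psi$ at these points has the form $\psi_0+\sum_se_s\psi_s$.

The $m+2$ vectors $y_s$ are linearly dependent. Choose a nonzero vector $\beta$ with $\sum_s\beta_sy_s=0$, and change its sign if necessary so that $\sum_s\beta_s\psi_s\ge0$. Put $e_s=\mathbf 1\{\beta_s<0\}$, and let $z_i$ be the corresponding point of (10).

For small $\delta>0$, take independent Bernoulli variables $E_s$ with means $e_s+\delta\beta_s$, and set $Y=z+\sum_sE_sy_s$. Then
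$$\mathbb EY=z_i,\qquad \mathbb E\Psi(Y)\ge\Psi(z_i).$$
The last coordinate of $Y$ is nonconstant with mean $K_i$, so it takes values on both sides of $K_i$. The slope of $g$ strictly decreases at $K_i$. Jensen's inequality therefore gives $\mathbb E\Psi(Y)<\Psi(z_i)$, a contradiction.

*Step 5: many points would contain a cube.* The masses of the $t_i$ are distinct integers in an interval of length less than $S$. Moreover, $\|z_i-z_{i'}\|_\infty$ is at most the difference of the corresponding masses.

Let $U$ be a set of at least $\delta S$ of the points, where $\delta S\ge4$. At least $\delta S/2$ pairs of consecutive points of $U$ have mass difference at most $4/\delta$. Their difference vectors take at most $(9/\delta)^{m+1}$ values. So there is a vector $y$, with nonzero last coordinate, such that
$$|\{z\in U:z+y\in U\}|\ge c_0\delta^{m+2}S .$$

Start with all $j$ points and $\delta=j/S$, and apply this observation repeatedly to the set just obtained. If $\delta^{(m+2)^{m+2}}S$ exceeds a sufficiently large constant, it can be applied $m+2$ times, and it produces a cube (10). By Step 4, we must have $j\le CS^{1-2a}$.

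This proves the theorem for large $n$. The remaining values of $n$ are covered by increasing $C$. ∎

### Proof of Theorem 5

We first construct a binary tree of count vectors, and then a sample that realizes it.

Let $K=\lceil\log_2n\rceil$ and $x=\lceil CK^2\log K\rceil$, with $C$ large. By Chebyshev's estimates, $(x,2x]$ contains at least $16K^2$ primes. Hence some subinterval of length $x/(8K)$ contains a set $Q$ of $2K$ primes.

A *fork of type $q$* is a node with two terminal children, having counts $(q,1)$ and $(1,q)$. Splitting it gains
$$f(q)=2(q+1)\log2-2(q+1)\log(q+1)+2q\log q .$$
For large $q$, we have $q\le f(q)\le2q$ and $0<f'(q)<2$. The extreme values of $f$ on $Q$ thus satisfy $f_{\max}\le(1+\frac1{4K})f_{\min}$.

For $I\subset Q$ with $|I|=K$, take a full binary tree with $K$ leaves and height $\lceil\log_2K\rceil$. Replace its leaves by forks, one of each type $q\in I$, and call the result $F_I$. Every nonterminal node of $F_I$ has equal counts of the two symbols, so only the forks contribute a gain.

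The whole of $F_I$ has $2K-1$ splits, and its gain per split is
$$\lambda_I=\frac1{2K-1}\sum_{q\in I}f(q)>\frac{f_{\max}}2 .$$
A pruning that splits $j$ forks, with $1\le j<K$, has at least $2j$ splits, so it gains at most $f_{\max}/2$ per split. The root of $F_I$ therefore has $\theta=\lambda_I\le4x$.

The numbers $\lambda_I$ are distinct. Indeed, for $q'\in Q$, all prime factors of the even number $q'+1$ are at most $x$. So the exponent of $q\in Q$ in the rational number $e^{(2K-1)\lambda_I}$ is $2q$ if $q\in I$, and zero otherwise.

Choose $M=\lfloor c_0n/(K^2x)\rfloor$ distinct sets $I$, with $c_0$ small. This is possible because $M\le2^K\le\binom{2K}K$. Give the root of each $F_I$ a sibling with two terminal children, having counts $(10Kx,0)$ and $(0,10Kx)$. Place the parents of these $M$ pairs at the leaves of a binary tree of height at most $K$. The resulting tree has height at most $2K$ and total mass $O(MKx)$.

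Pad the binary address of each terminal node with zeros to length $L=2K$. For each observation with address $b_1\cdots b_L$, read from the root, and symbol $a$, write the block
$$b_L\,0\;b_{L-1}\,0\;\cdots\;b_1\,0\;1\,1\;a\;0 .$$
The blocks have total length $O(MK^2x)$, which is at most $n$ if $c_0$ is small. Concatenate them, append zeros up to length $n$, and set $d=2L+2$.

The string $011$ occurs exactly once in each block, immediately before the displayed symbol $a$, and nowhere else. Hence the observed subtree at $011$ is the constructed tree, apart from nodes with one observed child. Such nodes have no effect in (1).

The sibling of the root of $F_I$ has $V(4x)=20Kx\log2-4x$. It has at most $K+4$ branching ancestors, counting the three proper suffixes of $011$. By (1), passing through each of them lowers $V(4x)$ by at most $4x$. Since $20Kx\log2>4x(K+5)$, every proper ancestor of the root of $F_I$ is open at $4x$.

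It follows that $\pi=\lambda_I$ at the root of $F_I$. By (2),
$$|\mathcal C_n|\ge M\ge\frac{c_0\,n}{(\log n)^4\log\log n}\ge\frac n{(\log n)^5}.\qquad∎$$
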